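\documentclass[final,times,3p]{elsarticle}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\kl}{\mathrm{KL}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\rum}{\mathrm{RUM}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}

\allowdisplaybreaks[4]

\begin{document}

\begin{frontmatter}

\title{Sharp Thresholds for Capacitated Assortment Selection beyond the MNL-Bandit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the multinomial logit (MNL) model, the regret of offering at most $K$ out of $N$ items for $T$ epochs is of order $\sqrt{NT}$, up to logarithmic factors, for every capacity $K\le N/4$.
We determine how much of this independence of $K$ survives without the logit assumption.
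Suppose only that adding an item never makes another option more likely, and let preferences change adversarially.
We give a policy that earns any fraction below $1/(2+\ln\Lambda)$ of the optimal revenue at an additive cost $O(N)$, where $\Lambda$ is the ratio of the largest to the smallest revenue.
For large $K=o(N)$ this constant is sharp: any larger fraction costs a fixed power of $\binom NK$.
For equal revenues the sharp threshold is $N/(2N-K)$ at every density $K/N$, and it is attained with regret $8\sqrt{NT}$.
The latter threshold also governs random utility models, whose cost jumps there from $\Theta(N)$ to $\Theta(NK)$.
\end{abstract}

\begin{keyword}
dynamic assortment selection \sep regular choice model \sep random utility model \sep approximate regret \sep information-theoretic lower bound
\end{keyword}

\end{frontmatter}

\section{Introduction}

We study capacitated dynamic assortment planning when the choice model has no parametric form.
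There are $N$ items with known revenues $r_i\in[1/\Lambda,1]$, and a no-purchase option $0$ with $r_0=0$.
A \emph{choice model} $\phi$ assigns to every $S\subseteq[N]$ a distribution $\phi(\cdot,S)$ on $S\cup\{0\}$. It is \emph{regular} if
$$
\phi(i,S)\ge\phi(i,S')\qquad\text{whenever } S\subseteq S'\subseteq[N] \text{ and } i\in S\cup\{0\}.
$$
It is a \emph{random utility model} (RUM) if the customer draws a random ranking of $[N]\cup\{0\}$ and takes the best available option.
Every RUM is regular. The MNL, mixed logit, probit and Markov chain models are all RUMs.

An unknown sequence of choice models $\phi_1,\dots,\phi_T$ is fixed in advance.
In epoch $t$ the retailer offers a set $S_t$ with $|S_t|\le K<N$, observes the choice $i_t\sim\phi_t(\cdot,S_t)$, and earns $r_{i_t}$. Let
$$
R_t(S):=\sum_{i\in S}r_i\phi_t(i,S),\qquad \opt:=\max_{|O|\le K}\sum_{t=1}^TR_t(O).
$$
For a target fraction $\alpha\in(0,1]$, the minimax \emph{$\alpha$-regret} is
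$$
\reg_\alpha(N,T,K):=\sup_r\ \inf_{\pi}\ \sup_{\phi_1,\dots,\phi_T}\Big\{\alpha\cdot\opt-\E\sum_{t=1}^TR_t(S_t)\Big\},
$$
where $\pi$ ranges over randomized policies and each $\phi_t$ over regular models.
We write $\reg^\rum_\alpha$ when each $\phi_t$ must be a RUM.
All our lower bounds use a single model $\phi_1=\dots=\phi_T$, so every result below also holds for i.i.d.\ customers.

For a fixed MNL model in which no item is more attractive than the no-purchase option, Agrawal et al.\ \cite{agrawal} obtain regret $\widetilde O(\sqrt{NT})$ with $\alpha=1$.
Chen and Wang \cite{chenwang} prove a matching lower bound for all $K\le N/4$, using equal revenues.
Thus, under MNL, learning the best of $\binom NK$ assortments costs no more than learning the best of $N$ items.

The known bounds for general models lack this property.
With $\alpha=1$, even adversarial sequences of MNL models have regret of order $\sqrt{N^KT}$ for fixed $K$ \cite{han}; see also \cite{cesa} for related problems with winner feedback.
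For RUMs with equal revenues, $R_t$ is a coverage function. In that case the $(1-1/e)$-regret was bounded by $\mathrm{poly}(N)\,T^{2/3}$ in \cite{streeter}, and by $\widetilde O(K\sqrt{NT})$ in \cite{radlinski} when customers scan items in the displayed order.
The best bound we know is $\widetilde O(\sqrt{NKT})$, due to Pasteris et al.\ \cite{pasteris}.
For regular models with unequal revenues, Berbeglia and Joret \cite{berbeglia} show that revenue-ordered assortments earn a fraction $1/(1+\ln\Lambda)$ of the optimum when the model is known and there is no capacity constraint; see also \cite{aouad}.

In this paper we find the largest fraction of the optimum that can be learned at a cost independent of $K$.
The first result is a policy.

\begin{theorem}\label{thm:upper}
Let $\theta_1<\dots<\theta_L$ be the distinct values among $r_1,\dots,r_N$, let $\theta_0=0$, and put $\rho:=\sum_{l=1}^L(1-\theta_{l-1}/\theta_l)\le1+\ln\Lambda$.
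For every $\epsilon\in(0,1]$ there is a policy such that, for all $T$ and all regular $\phi_1,\dots,\phi_T$,
$$
\E\sum_{t=1}^TR_t(S_t)\ \ge\ \frac{1-\epsilon}{\rho+1-K/N}\cdot\opt-\frac{16NL}{\epsilon}.
$$
\end{theorem}

\begin{remark}
With $\epsilon=\min\{1,4\sqrt{NL/T}\}$, the regret against the fraction $1/(\rho+1-K/N)$ is at most $8\sqrt{NLT}$.
For equal revenues the fraction is $N/(2N-K)>1/2$ and the regret is at most $8\sqrt{NT}$.
This is the MNL rate, with no logarithmic factor and no dependence on $K$.
\end{remark}

The next two theorems show that this fraction cannot be improved.
They concern a sequence of pairs $(N,K)$ with $K\to\infty$ and $K/N\to\gamma\in[0,1)$, while $\alpha$ and $\Lambda$ stay fixed.
The bounds hold for all sufficiently late members of the sequence and all $T\ge1$, with constants that depend only on $\alpha$, $\gamma$ and $\Lambda$.

\begin{theorem}\label{thm:regular}
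Suppose $\gamma=0$ or $\Lambda=1$, and let $\alpha^*:=1/(2-\gamma+\ln\Lambda)$.
\begin{enumerate}
\item[(i)] If $\gamma<\alpha<\alpha^*$, then $\reg_\alpha(N,T,K)=\Theta(\min\{T,N\})$.
\item[(ii)] If $\alpha>\alpha^*$, then $\reg_\alpha(N,T,K)=\Omega\big(\min\big\{T,\binom NK^{c}\big\}\big)$ for some constant $c>0$.
\end{enumerate}
\end{theorem}

The regular models used in part (ii) need not be RUMs, so one might hope to do better when customers maximize utility.
For equal revenues the threshold turns out to stay where it is, and only the size of the jump changes. Define
$$
\alpha_1:=\frac1{2-\gamma},\qquad \alpha_2:=1-(1-\gamma)^{1/\gamma},
$$
with $\alpha_2=1-1/e$ when $\gamma=0$. We have $\gamma<\alpha_1<\alpha_2$, the second inequality because
$1-\alpha_2\le(1-\gamma)e^{-(1-\gamma)}<(1-\gamma)/(2-\gamma)$.

\begin{theorem}\label{thm:rum}
In parts (i)--(iii) let $\Lambda=1$.
\begin{enumerate}
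\item[(i)] If $\gamma<\alpha<\alpha_1$, then $\reg^\rum_\alpha(N,T,K)=\Theta(\min\{T,N\})$.
\item[(ii)] If $\alpha_1<\alpha<\alpha_2$, then $\reg^\rum_\alpha(N,T,K)=\Theta(\min\{T,NK\})$.
\item[(iii)] If $K=o(N^{2/5})$ and $\alpha>\alpha_2=1-1/e$, then $\reg^\rum_\alpha(N,T,K)=\Omega(\min\{T,N^3/K^4\})$.
\item[(iv)] If $\Lambda>1$, $K=o(\sqrt N)$ and $\alpha>1/(1+\ln\Lambda)$, then $\reg^\rum_\alpha(N,T,K)=\Omega(\min\{T,N^2/K^2\})$.
\end{enumerate}
\end{theorem}

\begin{remark}
In part (iii) we have $N^3/K^4\gg NK$. For equal revenues and small capacities there are therefore two transitions, at $1/2$ and at $1-1/e$, and neither relies on a computational assumption.
By part (ii), the factor $\sqrt K$ in the bound of \cite{pasteris} cannot be removed, even if the identity of the purchased item is observed.
By part (iv), the threshold for RUMs with unequal revenues and $K=o(\sqrt N)$ lies between $1/(2+\ln\Lambda)$ and $1/(1+\ln\Lambda)$.
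\end{remark}

Several ingredients of the proofs come from earlier work.
The decomposition of revenue into layers and the quantity $\rho$ are from \cite{berbeglia}.
Crediting each item with its own sales, at the loss of a factor $2$, is the argument for valid utility games \cite{vetta,blum}.
The weight update is the INF algorithm in mirror descent form \cite{audibert}.
Lemma \ref{lem:neighbor} is a second-moment version of the neighboring argument of \cite{chenwang}, and hiding a good set from an oracle goes back to \cite{nemhauser}.
The upper bound in Theorem \ref{thm:rum}(ii) adapts the approach of \cite{pasteris}, using the concavity of Poisson rounding \cite{dughmi}. The constant $\alpha_2$ is known from offline submodular maximization \cite{filmus}.
To our knowledge, the policy of Theorem \ref{thm:upper}, the thresholds $\alpha^*$ and $\alpha_1$, and the constructions that match them are new.

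Some questions remain open.
We do not locate the threshold when both $\gamma>0$ and $\Lambda>1$, and we do not know whether $\sqrt{NT}$ is the right order exactly at the threshold.
For RUMs with equal revenues, we do not know whether any fraction above $1-1/e$ has polynomial cost when $\gamma=0$.

\section{Roadmap of the proofs}

We write $S+i$ for $S\cup\{i\}$, and $f(S):=1-\phi(0,S)$ for the purchase probability, which is nondecreasing in a regular model.
A subscript on $f$ or $R$ refers to the model with the same subscript.

The policy of Theorem \ref{thm:upper} keeps one account for each pair of a revenue cutoff and an item, and one more for each cutoff.
Every sale is credited to a single account. This is why $K$ does not appear in the additive cost (Lemma \ref{lem:credit}).
Items are displayed with \emph{odds}, rather than probabilities, proportional to their weights.
With this choice, the importance-weighted credit of an item bounds what it would have sold in the epochs when it was absent (Lemma \ref{lem:odds}).
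Regularity bounds the optimal revenue in terms of exactly these missed sales.

The lower bounds plant a random good assortment $A$.
The central example is the model $\phi(i,S)=1/|S\cup A|$, with $|A|=K$.
On assortments disjoint from $A$ it coincides with the MNL model with weights $1/K$, around which the instances of \cite{chenwang} are built. Yet $A$ sells twice as much as such an assortment of size $K$.
All displayed items sell equally well, so the identity of a purchase says nothing about $A$.
A neighboring argument then shows that a policy needs order $NK$ customers to beat a random assortment, which sells with probability about $1/(2-\gamma)$.
Among regular models we can go further and make the model completely independent of $A$ unless $|S\cap A|$ is atypically large. This gives the exponential bounds.

\section{Proof of Theorem \ref{thm:upper}}

\subsection{The accounting argument}

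Fix an integer $M$ and parameters $\eta>0$ and $\tau\in(0,1]$.
Let $\mathcal P$ be the set of probability vectors on $[M]$ whose entries are all at least $\tau/M$.
Let $D(u,p):=\sum_a(\sqrt{u_a}-\sqrt{p_a})^2/\sqrt{p_a}$, the Bregman divergence of $-2\sum_a\sqrt{p_a}$.
Given vectors $g_1,g_2,\dots\in\mathbb R^M$, start from the uniform vector $p_1$ and set
\begin{equation}\label{eq:update}
p_{t+1}:=\arg\max_{p\in\mathcal P}\big\{\eta\langle g_t,p\rangle-D(p,p_t)\big\}.
\end{equation}
The following bound is standard \cite{audibert}. We include the short proof.

\begin{lemma}\label{lem:omd}
If $\eta\sqrt{p_{t,a}}\,g_{t,a}\le1/2$ for all $t$ and $a$, then for every $u\in\mathcal P$,
$$
\sum_{t=1}^T\langle g_t,u-p_t\rangle\le\frac{2\sqrt M}\eta+2\eta\sum_{t=1}^T\sum_{a=1}^Mp_{t,a}^{3/2}g_{t,a}^2 .
$$
\end{lemma}

\begin{proof}
The optimality condition for Eq.~(\ref{eq:update}) gives
$$
\eta\langle g_t,u-p_t\rangle\le D(u,p_t)-D(u,p_{t+1})+\big[\eta\langle g_t,p_{t+1}-p_t\rangle-D(p_{t+1},p_t)\big].
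$$
Write $\sqrt{p_{t+1,a}}=(1+v)\sqrt{p_{t,a}}$ and $\xi=\eta\sqrt{p_{t,a}}\,g_{t,a}\le 1/2$.
The contribution of coordinate $a$ to the bracket is
$$
\sqrt{p_{t,a}}\,\big(2\xi v-(1-\xi)v^2\big)\le\sqrt{p_{t,a}}\,\frac{\xi^2}{1-\xi}\le2\eta^2p_{t,a}^{3/2}g_{t,a}^2.
$$
Now sum over $t$ and use $D(u,p_1)\le2\sqrt M$.
\end{proof}

Suppose that in each epoch an amount $y_t\in[0,1]$ is credited to one account $a_t\in[M]$. Define
\begin{equation}\label{eq:credit}
g_{t,a}:=\frac{y_t\,\I[a_t=a]}{p_{t,a}},\qquad G:=\max_a\sum_{t=1}^Tg_{t,a},\qquad Y:=\sum_{t=1}^Ty_t.
\end{equation}

\begin{lemma}\label{lem:credit}
Let $\eta=\epsilon/(4\sqrt M)$ and $\tau=\epsilon/2$. For every sequence $(a_t,y_t)$ we have $Y\ge(1-\epsilon)G-8M/\epsilon$.
\end{lemma}

\begin{proof}
We may assume $Y\le G$. Lemma \ref{lem:omd} applies because $\eta\sqrt{p_{t,a}}\,g_{t,a}\le\eta\sqrt{M/\tau}\le1/2$.
By $y_t\le 1$ and the Cauchy--Schwarz inequality,
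$$
\sum_{t,a}p_{t,a}^{3/2}g_{t,a}^2\le\sum_t\frac{y_t}{\sqrt{p_{t,a_t}}}\le\Big(Y\sum_{t,a}g_{t,a}\Big)^{1/2}\le\sqrt M\,G.
$$
Let $u$ put mass $1-\tau$ on an account that attains $G$, and spread the rest uniformly.
Since $\langle g_t,p_t\rangle=y_t$, we obtain $(1-\epsilon/2)G-Y\le8M/\epsilon+\epsilon G/2$.
\end{proof}

\subsection{The policy}

We use the following fact about Srinivasan's sampling procedure \cite{srinivasan,dubhashi}.
For every $x\in[0,1]^N$ with $\sum_ix_i\le K$, it produces a random set $S$ such that $|S|\le K$, $\Pr[i\in S]=x_i$ for all $i$, and the indicators $\I[i\in S]$ are \emph{negatively associated}.
This means that nondecreasing functions of two disjoint groups of indicators have nonpositive covariance.
(If $\sum_ix_i$ is not an integer, add a dummy coordinate that rounds the sum up, and discard it afterwards.)

Let $I_l:=\{i\in[N]:r_i\ge\theta_l\}$. The accounts are the pairs $(l,i)$ with $l\in[L]$ and $i\in I_l\cup\{*\}$, so their number is $M\le2NL$.
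Put $\kappa:=NK/(N-K)$. Given the current weights $p=p_t$, define
$$
P_l:=\sum_{i\in I_l}p_{l,i},\qquad z_{l,i}:=\frac{\kappa\,p_{l,i}}{P_l},\qquad x_{l,i}:=\frac{z_{l,i}}{1+z_{l,i}}\qquad(i\in I_l),
$$
and let $z_{l,i}=x_{l,i}=0$ for $i\in[N]\setminus I_l$. Since $z/(1+z)$ is concave and $\sum_iz_{l,i}=\kappa$, Jensen's inequality gives
$$
\sum_{i=1}^Nx_{l,i}\le N\cdot\frac{\kappa/N}{1+\kappa/N}=K.
$$
Let $\mathcal D_{t,l}$ be the law of the set sampled with marginals $x_{l,\cdot}$. In epoch $t$ the policy does the following.
\begin{enumerate}
\item Draw an account $(l,j)$ from $p_t$, offer $S_t\sim\mathcal D_{t,l}$, and observe $i_t$.
\item Set $y_t=r_{i_t}$. If $j\ne*$ and $i_t\ne0$, set $a_t=(l,i_t)$. Otherwise set $a_t=(l,*)$.
\item Update the weights by Eqs.~(\ref{eq:update}) and (\ref{eq:credit}), with the parameters of Lemma \ref{lem:credit}.
\end{enumerate}
Let $\E_t$ denote expectation given the history before epoch $t$.

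\begin{lemma}\label{lem:odds}
Fix $t$, $l$ and $i\in I_l$, and let $S\sim\mathcal D_{t,l}$. Then
$$
\E_t\,g_{t,(l,*)}\ge\theta_l\,\E_tf_t(S)\qquad\text{and}\qquad
\E_t\,g_{t,(l,i)}\ge\kappa r_i\,\E_t\big[\I[i\notin S]\,\phi_t(i,S+i)\big].
$$
\end{lemma}

\begin{proof}
The account $(l,*)$ receives a positive credit only when it is drawn. Hence $\E_tg_{t,(l,*)}=\E_tR_t(S)$, and $R_t(S)\ge\theta_lf_t(S)$ because $S\subseteq I_l$.

For the second claim let $h(S):=\phi_t(i,S+i)$. By Step 2,
$$
\E_t\,g_{t,(l,i)}=\frac{P_l\,r_i}{p_{l,i}}\,\E_t\big[\I[i\in S]h(S)\big]=\frac{\kappa r_i}{z_{l,i}}\,\E_t\big[\I[i\in S]h(S)\big].
$$
By regularity, $h$ is a nonincreasing function of the indicators of the items other than $i$. Negative association therefore gives
$$
\E_t\big[\I[i\in S]h(S)\big]\ge x_{l,i}\,\E_th(S)=z_{l,i}(1-x_{l,i})\,\E_th(S)\ge z_{l,i}\,\E_t\big[\I[i\notin S]h(S)\big],
$$
which proves the claim.
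\end{proof}

\subsection{Putting the pieces together}

Let $O$ attain $\opt$, and let $O_l:=O\cap I_l$. For every set $S$, regularity implies
\begin{equation}\label{eq:subst}
\sum_{i\in O_l}\phi_t(i,O)\le f_t(O_l)\le f_t(O_l\cup S)\le f_t(S)+\sum_{i\in O_l}\I[i\notin S]\,\phi_t(i,S+i).
\end{equation}
In the last step, the share $\phi_t(i,O_l\cup S)$ is bounded by $\phi_t(i,S)$ for $i\in S$, and by $\phi_t(i,S+i)$ for $i\in O_l\setminus S$.
Take $S\sim\mathcal D_{t,l}$ in Eq.~(\ref{eq:subst}), apply Lemma \ref{lem:odds}, and sum over $t$. This yields
$$
\sum_{t=1}^T\sum_{i\in O_l}\phi_t(i,O)\le\Big(\frac1{\theta_l}+\sum_{i\in O_l}\frac1{\kappa r_i}\Big)\E G.
$$
Multiply by $\theta_l-\theta_{l-1}$ and sum over $l$. Since $\sum_{l:\,i\in I_l}(\theta_l-\theta_{l-1})=r_i$, we get
$$
\opt\le\Big(\rho+\frac{|O|}\kappa\Big)\E G\le\Big(\rho+1-\frac KN\Big)\E G.
$$
The expected revenue of the policy is $\E Y$, which is at least $(1-\epsilon)\E G-16NL/\epsilon$ by Lemma \ref{lem:credit}.
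Finally, $\rho\le1+\ln\Lambda$ follows from $1-\theta_{l-1}/\theta_l\le\ln(\theta_l/\theta_{l-1})$ for $l\ge2$.
This proves Theorem \ref{thm:upper}.

\section{Proof of Theorem \ref{thm:regular}}

\subsection{A second-moment neighboring argument}

Extend each $S_t$ by a fixed rule to a set $\widetilde S_t\supseteq S_t$ of size exactly $K$.
The argument of \cite{chenwang} controls the mean overlap of $\widetilde S_t$ with a planted set.
To locate a threshold exactly we need the overlap to concentrate.

\begin{lemma}\label{lem:neighbor}
Let $\phi_B$ be choice models indexed by the sets $B\subseteq[N]$ of size $K-1$ or $K$. Suppose that
$$
\kl\big(\phi_B(\cdot,S)\,\|\,\phi_{B+i}(\cdot,S)\big)\le\beta\,\I[i\in S]\qquad\text{for all } |B|=K-1,\ i\notin B,\ |S|\le K.
$$
Draw a $K$-subset $A$ uniformly, run any policy against $\phi_A$, and let $\omega_t:=|\widetilde S_t\cap A|/K$. Then for every $t\le T$,
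$$
\E\Big(\omega_t-\frac KN\Big)^2\le\frac1K+\sqrt{\frac{2\beta KT}{N-K}}.
$$
\end{lemma}

\begin{proof}
Draw $i$ uniformly from $A$ and let $B=A\setminus\{i\}$.
Let $Q_1$ be the joint law of $B$, $i$ and the history when customers follow $\phi_A$. Let $Q_0$ be the corresponding law when they follow $\phi_B$.
Under $Q_0$, given $B$ and the history, $i$ is uniform on the $N-K+1$ items outside $B$. By the chain rule,
$$
\kl(Q_0\|Q_1)\le\beta\sum_{t'=1}^TQ_0[i\in S_{t'}]\le\frac{\beta KT}{N-K}.
$$
Let $X=|\widetilde S_t\cap A|$, $X'=|\widetilde S_t\cap B|$ and $\psi(x)=x/K-K/N$, and consider
$$
Z:=\Big(\I[i\in\widetilde S_t]-\frac{K-X'}{N-K+1}\Big)\psi(X').
$$
The fraction here is the conditional probability of $i\in\widetilde S_t$ under $Q_0$. Hence $|Z|\le1$ and $\E_{Q_0}Z=0$, and Pinsker's inequality gives $\E_{Q_1}Z\le\sqrt{2\beta KT/(N-K)}$.

Under $Q_1$, given $A$ and the history, $i$ is uniform on $A$. Therefore
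\begin{align*}
\E_{Q_1}[Z\mid X]&=\frac{X(N-2K+X)\,\psi(X-1)-(K-X)^2\,\psi(X)}{K(N-K+1)}\\
&=\frac{N\,\psi(X)^2}{N-K+1}-\frac{X(N-2K+X)}{K^2(N-K+1)}\ \ge\ \psi(X)^2-\frac1K.
\end{align*}
The second line uses $\psi(X-1)=\psi(X)-1/K$, the identity $X(N-2K+X)-(K-X)^2=NK\psi(X)$, and $X\le K$.
Since $\psi(X)=\omega_t-K/N$, the lemma follows.
\end{proof}

\subsection{Below the threshold}\label{sec:below}

We prove part (i). The bound $\reg_\alpha\le T$ is trivial.
For the bound $O(N)$, round each revenue down to the grid $\{(1+\epsilon)^j/\Lambda: j\ge0\}$, and apply Theorem \ref{thm:upper} to the rounded revenues.
Then $L\le1+\ln\Lambda/\ln(1+\epsilon)$, and the optimum shrinks by a factor of at most $1+\epsilon$. The policy thus earns at least
$$
\frac{1-\epsilon}{(1+\epsilon)(2-K/N+\ln\Lambda)}\cdot\opt-\frac{16NL}\epsilon.
$$
For a small constant $\epsilon$, the coefficient of $\opt$ eventually exceeds $\alpha$.

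For the lower bound let all revenues be $1$, let $q\le1/2$, and set $\phi_B(j,S):=q\,\I[j\in B]/K$ for $j\in S$.
This is a RUM in which each customer accepts at most one item.
If $i\notin S$, the models $\phi_B$ and $\phi_{B+i}$ agree on $S$.
If $i\in S$, only the no-purchase outcome contributes to the KL-divergence. Its probability under $\phi_{B+i}$ is at least $1/2$, and under $\phi_B$ it is larger by $q/K$.
So Lemma \ref{lem:neighbor} holds with $\beta=2q/K$.
Since $\opt=qT$ and $R_A(S_t)\le q\omega_t$,
$$
\reg_\alpha\ge\reg_\alpha^\rum\ge qT\bigg(\alpha-\frac KN-\Big(\frac1K+2\sqrt{\frac{qT}{N-K}}\Big)^{1/2}\bigg).
$$
Choose $q$ so that $qT=\min\{T/2,cN\}$ for a small constant $c>0$. As $\alpha>\gamma$, the right-hand side is $\Omega(\min\{T,N\})$.

\subsection{A coupling argument}

\begin{lemma}\label{lem:hide}
Fix the revenues. Let $\phi_0$ be a choice model with $R_0(S)\le b$ for all $|S|\le K$.
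Let $A$ be a random set with $|A|\le K$, and let $\phi_A$ be regular models with $R_A(A)\ge a$. Suppose that
$$
\E_A\big\|\phi_A(\cdot,S)-\phi_0(\cdot,S)\big\|_{\mathrm{TV}}\le\zeta\qquad\text{for every fixed $S$ with } |S|\le K.
$$
If $\alpha a-b\ge\delta\ge4\zeta>0$, then $\reg_\alpha\ge(\delta/2)\min\{T,\delta/(4\zeta)\}$.
If every $\phi_A$ is a RUM, the same bound holds for $\reg_\alpha^\rum$.
\end{lemma}

\begin{proof}
Let $q=\min\{1,\delta/(4\zeta T)\}$. Dilute every model by replacing the customer, with probability $1-q$, by one who buys nothing.
This preserves both classes of models, and multiplies revenues and total variation distances by $q$.

Given $A$, run the policy against the diluted $\phi_A$ and the diluted $\phi_0$ with the same internal randomness. Couple the choices maximally for as long as the two histories agree.
The assortments $S_t^0$ of the second run are independent of $A$, so the runs separate with probability at most $qT\zeta\le\delta/4$.
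Since revenues lie in $[0,1]$, the assortments $S_t$ of the first run satisfy
$$
\E R_A(S_t)\le\E R_A(S_t^0)+\delta/4\le b+\zeta+\delta/4\le b+\delta/2.
$$
Averaged over $A$, the $\alpha$-regret in the diluted model is therefore at least $qT\delta/2$.
\end{proof}

\subsection{Above the threshold: equal revenues}

Let $\Lambda=1$ and $\alpha>1/(2-\gamma)$. Fix $\sigma\in(\gamma,1)$ with $1/(2-\sigma)<\alpha$.
For a uniformly random $K$-subset $A$ and $i\in S$, define
$$
\phi_A(i,S):=\frac1{|S|+K-\max\{|S\cap A|,\sigma K\}},\qquad\phi_0(i,S):=\frac1{|S|+K-\sigma K}.
$$
Adding an item raises $|S|$ by one and the maximum by at most one, so the denominator of $\phi_A$ is nondecreasing.
The no-purchase probability has this denominator and the nonincreasing numerator $K-\max\{|S\cap A|,\sigma K\}\ge0$.
Hence $\phi_A$ is regular. Also $R_A(A)=1$, and $R_0(S)\le1/(2-\sigma)$ for $|S|\le K$.

The two models agree on $S$ unless $|S\cap A|>\sigma K$.
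By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, this event has probability at most $\zeta:=\exp(-K\,\mathrm{kl}(\sigma\|K/N))$, where $\mathrm{kl}$ is the Bernoulli KL-divergence.
For some constant $c>0$ we eventually have $\mathrm{kl}(\sigma\|K/N)\ge c\ln(eN/K)$.
Indeed, for $\gamma>0$ both $\mathrm{kl}(\sigma\|K/N)$ and $\ln(eN/K)$ have finite positive limits, and for $\gamma=0$ we use $\mathrm{kl}(\sigma\|K/N)\ge\sigma\ln(N/K)-\ln2$.
Thus $\zeta\le(eN/K)^{-cK}\le\binom NK^{-c}$, and Lemma \ref{lem:hide} proves part (ii) for $\Lambda=1$.

\subsection{Above the threshold: unequal revenues}\label{sec:unequal}

Let $\Lambda>1$, $\gamma=0$ and $\alpha>1/(2+\ln\Lambda)$.
We build a model in which a typical assortment does no better than a single posted price.
The planted assortment uses a few slots to charge each customer her valuation, and the remaining slots to attract new demand.

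\emph{Prices and valuations.}
Fix an integer $L\ge2$ and let $\theta_l:=\Lambda^{(l-L)/(L-1)}$ for $l\in[L]$.
A customer has type $l$ with probability $\mu_l$, where $\sum_{l\ge j}\mu_l=\theta_1/\theta_j$ for all $j\in[L]$. Then
$$
\sum_{l=1}^L\mu_l\theta_l=\theta_1\rho_L,\qquad\text{where}\quad\rho_L:=1+(L-1)\big(1-\Lambda^{-1/(L-1)}\big)\to1+\ln\Lambda\quad\text{as }L\to\infty.
$$
Partition $[N]$ into pools $J_0,\dots,J_L$, each of size at least $n:=\lfloor N/(L+1)\rfloor$.
Items in $J_0$ have revenue $\theta_1$, and items in $J_l$ have revenue $\theta_l$ for $l\ge1$.

Fix $\epsilon\in(0,1/L)$, and let $k:=\lceil\epsilon K\rceil$ and $s:=\lceil\epsilon k\rceil$.
Draw subsets $A_j\subseteq J_j$ uniformly and independently, with $|A_0|=K-Lk$ and $|A_j|=k$ for $j\ge1$. Let $A$ be their union.

\emph{A preliminary model.}
For $i\in S\setminus A$ let $d_i(S):=1$, and for $i\in S\cap A_j$ let $d_i(S):=\min\{1,s/|S\cap A_j|\}$. Put
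$$
n_j(S):=\sum_{i\in S\cap J_j}d_i(S)=|(S\cap J_j)\setminus A|+\min\{|S\cap A_j|,s\}.
$$
Then $d_i$ is nonincreasing and $n_j$ is nondecreasing in $S$.
In a \emph{discounted visit} to $J_j$, a customer buys $i\in S\cap J_j$ with probability $d_i(S)/\max\{k,n_j(S)\}$. With the remaining probability $(1-n_j(S)/k)_+$ she moves on.
A \emph{plain visit} is defined in the same way, with $d_i(S)$ replaced by $1$ and $n_j(S)$ by $|S\cap J_j|$.

A customer of type $l$ makes discounted visits to $J_0,\dots,J_{l-1}$ in this order, then a plain visit to $J_l$, and stops at her first purchase.
Call the resulting model $\phi'$.
Each of its choice probabilities, including that of no purchase, is a mixture of products of nonnegative nonincreasing functions of $S$. So $\phi'$ is regular.

\emph{Adding new demand.}
For $i\in S\setminus J_0$ let $w(i,S):=\phi'(i,S)$. For $i\in S\cap J_0$ let
$$
w(i,S):=\frac1K+d_i(S)\Big(\frac1{\max\{k,n_0(S)\}}-\frac1K\Big)_+ .
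$$
Each $w(i,\cdot)$ is nonincreasing. Treating the cases $n_0(S)\le K$ and $n_0(S)>K$ separately, we find
$$
\sum_{i\in S\cap J_0}w(i,S)=\min\Big\{1,\frac{n_0(S)}k\Big\}+\frac{|S\cap J_0|-\min\{n_0(S),K\}}K.
$$
The first term on the right is the probability of buying from $J_0$ under $\phi'$. Writing $f'$ for the purchase probability of $\phi'$, we get
$$
W(S):=\sum_{i\in S}w(i,S)=f'(S)+\frac{\max\{0,\ |S\cap A_0|-s,\ |S\cap J_0|-K\}}K,
$$
which is nondecreasing. Define
$$
\phi_A(i,S):=\frac{w(i,S)}{\max\{2,W(S)\}}\qquad(i\in S).
$$
These probabilities are nonincreasing, and their sum $\min\{1,W(S)/2\}$ is nondecreasing. Hence $\phi_A$ is regular.
For $|S|\le K$ we have $W(S)\le2$, so $\phi_A(i,S)=w(i,S)/2$.
Let $\phi_0$ be the model given by the same construction with every $A_j$ empty.

\emph{Revenues.}
Consider $\phi_0$ and $|S|\le K$. All visits are plain and $w=\phi'$.
Let $\lambda_j$ be the probability that successive visits to $J_0,\dots,J_L$ produce their first purchase in $J_j$. Then
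\begin{equation}\label{eq:posted}
2R_0(S)=\lambda_0\theta_1+\sum_{j=1}^L\lambda_j\theta_j\sum_{l\ge j}\mu_l=\theta_1\sum_{j=0}^L\lambda_j\le\theta_1.
\end{equation}
Now consider $\phi_A$ and $S=A$. Each $i\in A_0$ has $w(i,A)\ge1/K$.
Under $\phi'$, a customer of type $l$ moves on from each discounted visit with probability at least $1-s/k$, and then buys from $J_l$ with certainty. Therefore
$$
2R_A(A)\ge\theta_1\Big(1-\frac{Lk}K+\Big(1-\frac sk\Big)^L\rho_L\Big)\ \to\ \theta_1\big(1-L\epsilon+(1-\epsilon)^L\rho_L\big)\qquad\text{as } K\to\infty.
$$
Since $\alpha(2+\ln\Lambda)>1$, we can fix $L$ large and then $\epsilon$ small so that $\alpha R_A(A)-\theta_1/2$ is eventually at least a constant $\delta>0$.

\emph{Indistinguishability.}
The models $\phi_A$ and $\phi_0$ agree on $S$ if $|S\cap A|\le s$.
Any $s$ given items all lie in $A$ with probability at most $(K/n)^s$, and a set of size at most $K$ has at most $2^K$ subsets.
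Since $s\ge\epsilon^2K$ and $N/K\to\infty$, we may eventually take
$$
\zeta=2^K(K/n)^{\epsilon^2K}\le(eN/K)^{-\epsilon^2K/2}\le\binom NK^{-\epsilon^2/2}.
$$
Lemma \ref{lem:hide} now gives part (ii), and Theorem \ref{thm:regular} follows.

\section{Proof of Theorem \ref{thm:rum}}

Part (i) was proved in Section \ref{sec:below}, whose lower bound uses a RUM. All revenues equal $1$ until we reach part (iv).

\subsection{A model whose sales reveal nothing}

We prove the lower bound in part (ii). For $q\le1/2$, $|B|\in\{K-1,K\}$ and $j\in S$, let
$$
\phi_B(j,S):=\frac q{|S|+K-|S\cap B|}.
$$
For $|A|=K$ this equals $q/|S\cup A|$, and $\phi_A$ is a RUM.
To see this, let the customer rank the items uniformly at random.
With probability $q$ she puts the no-purchase option immediately after the first item of $A$, and otherwise she puts it first.
In the former case she buys $j\in S$ exactly when $j$ is the first item of $S\cup A$.

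Let $|B|=K-1$ and $i\notin B$. The models $\phi_B$ and $\phi_{B+i}$ agree on $S$ if $i\notin S$.
If $i\in S$, let $H:=|S|+K-|S\cap B|\ge K+1$.
The two purchase probabilities are $a=q|S|/H$ and $b=q|S|/(H-1)\le q$, and in both models the purchased item is uniform on $S$. Hence
$$
\kl\big(\phi_B(\cdot,S)\,\|\,\phi_{B+i}(\cdot,S)\big)=\mathrm{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)}=\frac b{H^2(1-b)}\le\frac{2q}{K^2}.
$$
So Lemma \ref{lem:neighbor} holds with $\beta=2q/K^2$.
We have $\opt=qT$ and
$$
R_A(S_t)\le R_A(\widetilde S_t)=\frac q{2-\omega_t}\le q\Big(\frac1{2-K/N}+\Big|\omega_t-\frac KN\Big|\Big).
$$
It follows that
$$
\reg_\alpha^\rum\ge qT\bigg(\alpha-\frac1{2-K/N}-\Big(\frac1K+2\sqrt{\frac{qT}{K(N-K)}}\Big)^{1/2}\bigg).
$$
Choose $qT=\min\{T/2,cNK\}$ for a small constant $c>0$. This gives $\Omega(\min\{T,NK\})$ for every $\alpha>\alpha_1$.

\subsection{A matching policy}

We prove the upper bound $O(NK)$ in part (ii).
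In a RUM, $f_t(S)=\Pr[C_t\cap S\ne\emptyset]$, where $C_t$ is the random set of items ranked above the no-purchase option.
In particular $f_t$ is monotone and subadditive.

Fix a small $\epsilon>0$ and define $m$ by $N(1-e^{-m/N})=(1-\epsilon)K$. Then $m=\Theta(K)$, and we may assume $m\ge1$.
Given a probability vector $p$ on $[N]$, let $S$ contain each item $i$ independently with probability $x_i:=1-e^{-mp_i}$.
Jensen's inequality gives $\E|S|\le(1-\epsilon)K$.
By the Chernoff bound, $\Pr[|S|\ge K-1]\le\nu$ for some $\nu=e^{-\Omega(\epsilon^2K)}$ that does not depend on $p$. We take $K$ so large that $2m^2\nu\le\epsilon$.

In epoch $t$ the policy draws such a set $S$ with $p=p_t$. It offers $S$ if $|S|\le K$, and offers nothing otherwise.
With $y_t:=\I[i_t\ne0]$, it then applies Eq.~(\ref{eq:update}) with
$$
g_{t,i}:=m\,y_t\Big(\frac{\I[i\in S]}{x_i}-1\Big),\qquad M=N,\qquad\tau=\epsilon,\qquad\eta=\frac\epsilon{2m\sqrt N}.
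$$
We have $g_{t,i}\le m(1-x_i)/x_i\le1/p_i$, so Lemma \ref{lem:omd} applies.

Write $p(C)=\sum_{i\in C}p_i$. The function $F_t(p):=\E f_t(S)=\E[1-e^{-mp(C_t)}]$ is concave, and $\partial_iF_t(p)=m\,\E[f_t(S+i)-f_t(S)]$.
Let $V:=\E\sum_tF_t(p_t)$. We will use
\begin{equation}\label{eq:singletons}
\sum_{t=1}^Tf_t(\{i\})\le\opt,\qquad\sum_{i=1}^Np_if_t(\{i\})=\E\,p(C_t)\le2F_t(p).
\end{equation}

\emph{Bias.}
Let $e_t(S):=f_t(S)\,\I[|S|>K]$ be the sales lost to the capacity constraint. This is a nondecreasing function of $S$.
By independence of the indicators,
$$
\E_t\,g_{t,i}=\partial_iF_t(p_t)-m\,\E_t[e_t(S+i)-e_t(S)]\le\partial_iF_t(p_t).
$$
For each $j$ we have $\Pr[j\in S,\ |S|\ge K]\le x_j\nu\le mp_j\nu$. Subadditivity and Eq.~(\ref{eq:singletons}) then give
$$
\E_t\,e_t(S)\le2m\nu F_t(p_t),\qquad\E_t\,e_t(S+i)\le\nu f_t(\{i\})+2m\nu F_t(p_t).
$$
By the first bound, the policy earns at least $(1-\epsilon)V$ in expectation. By the second, every fixed probability vector $u$ satisfies
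\begin{equation}\label{eq:bias}
\E\sum_t\langle\nabla F_t(p_t),u-p_t\rangle\le\E\sum_t\langle g_t,u-p_t\rangle+\epsilon(\opt+V).
\end{equation}

\emph{Variance.}
Given $S$, a purchase occurs with probability at most $f_t(S+i)$, and this quantity is independent of $\I[i\in S]$. Thus
$$
\E_t\,g_{t,i}^2\le m^2\,\frac{1-x_i}{x_i}\,\E_tf_t(S+i)\le\frac m{p_{t,i}}\big(F_t(p_t)+f_t(\{i\})\big).
$$
Using $2\sqrt{p_{t,i}}\le\sqrt N\,p_{t,i}+1/\sqrt N$ and Eq.~(\ref{eq:singletons}), we obtain
\begin{equation}\label{eq:variance}
\E\sum_{t,i}p_{t,i}^{3/2}g_{t,i}^2\le m\sqrt N\,(2V+\opt).
\end{equation}

\emph{Comparison with the optimum.}
By monotonicity, $\opt$ is attained by a set $O$ of size exactly $K$. Let $u_i:=(1-\epsilon)\I[i\in O]/K+\epsilon/N$.
Then $u\in\mathcal P$ and $F_t(u)\ge\alpha'f_t(O)$, where $\alpha':=1-e^{-(1-\epsilon)m/K}$.
Concavity, Lemma \ref{lem:omd}, and Eqs.~(\ref{eq:bias}) and (\ref{eq:variance}) give
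$$
\alpha'\,\opt-V\le\frac{4mN}\epsilon+\epsilon(3V+2\,\opt).
$$
The expected revenue is therefore at least
$$
\frac{1-\epsilon}{1+3\epsilon}\,(\alpha'-2\epsilon)\,\opt-\frac{4mN}\epsilon.
$$
As $K\to\infty$ and then $\epsilon\to0$, the coefficient of $\opt$ tends to $\alpha_2$.
For $\alpha<\alpha_2$, a small constant $\epsilon$ thus gives $\alpha$-regret $O(NK)$. This proves part (ii).

\subsection{Hidden correlations}

Parts (iii) and (iv) follow from Lemma \ref{lem:hide}.
In both, a customer draws a random set $C$ and buys the cheapest item of $C\cap S$, if there is one, breaking ties by index. Every such model is a RUM.

\emph{Part (iii).}
Under $\phi_0$, each item lies in $C$ independently with probability $1/K$. So $R_0(S)\le1-(1-1/K)^K$ for $|S|\le K$, and this bound tends to $1-1/e$.
Let $A$ be a uniformly random $K$-subset. Under $\phi_A$ the set $C\setminus A$ has the same law as before.
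Independently, $C\cap A$ is a uniformly random singleton with probability $1-1/K$, is all of $A$ with probability $1/K^2$, and is empty otherwise.
Then $R_A(A)\ge1-1/K$.

Fix $S$ and let $s=|S\cap A|$. We compare the laws of $C\cap S\cap A$ under the two models.
Under $\phi_A$ the indicators of the items in $A$ are pairwise independent with mean $1/K$, so the laws agree if $s\le2$.
Now let $s\ge3$. Under $\phi_A$, the empty set has probability $(1-1/K)(1-(s-1)/K)\le(1-1/K)^s$.
Each singleton has probability $(1-1/K)/K$, which exceeds its probability under $\phi_0$ by at most $(s-2)/K^2$.
The only other possible outcome is the full set, with probability $1/K^2$.
Hence the total variation distance is at most $(s-1)^2/K^2\le4\binom s3/K^2$.

Since $\E_A\binom s3\le\binom K3(K/N)^3$, we may take $\zeta=K^4/N^3$, which tends to $0$. Lemma \ref{lem:hide} proves part (iii).

\emph{Part (iv).}
We use the pools, revenues and types of Section \ref{sec:unequal}. Items of $J_0$ never lie in $C$.
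Fix a large constant $k$ and let $p=k^{-1/2}$.
Under $\phi_0$, a customer of type $l$ includes each item of $J_1\cup\dots\cup J_l$ in $C$ independently with probability $p$.
The computation in Eq.~(\ref{eq:posted}) gives $R_0(S)\le\theta_1$.

Draw uniformly random $k$-subsets $A_j\subseteq J_j$ for $j\in[L]$, and let $A$ be their union.
The model $\phi_A$ differs from $\phi_0$ in one respect.
For each $j<l$, a customer of type $l$ includes all of $A_j$ with probability $p$, and none of it otherwise, independently of her other decisions. Then
$$
R_A(A)\ge(1-p)^L\big(1-(1-p)^k\big)\theta_1\rho_L.
$$
Since $\alpha(1+\ln\Lambda)>1$, we can fix $L$ and then $k$ so that $\alpha R_A(A)-\theta_1$ is at least a positive constant.
The two models agree on $S$ unless $|S\cap A_j|\ge2$ for some $j$, which has probability at most $\zeta:=L\binom K2(k/n)^2=O(K^2/N^2)$.
Lemma \ref{lem:hide} proves part (iv), and completes the proof of Theorem \ref{thm:rum}.

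\end{document}
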